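# A NOTE ON REDUCING WEAKLY HOMOGENEOUS VARIATIONAL INEQUALITIES TO COERCIVE ONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Zheng, and Huang showed that a finite dimensional variational inequality (VI) with a weakly homogeneous mapping of positive degree has a nonempty compact solution set under three conditions: $q$-copositivity, a sign condition at one feasible vector, and an interiority condition. In this note, we give a short proof of their theorem under the same hypotheses. We add to the mapping one explicit term, which leaves the solution set unchanged and, under the three conditions, makes the mapping coercive. A single chain of inequalities then yields both existence and compactness, with no sequence of approximating problems. The only existence result we quote is the Hartman–Stampacchia theorem for compact convex sets.

**Key words.** variational inequality, weakly homogeneous mapping, $q$-copositivity, coercivity, recession cone

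**AMS subject classifications.** 90C33, 65K10

## 1. Introduction

A finite dimensional variational inequality (VI) with a continuous mapping is solvable on every nonempty compact convex set [5]. On an unbounded set, one usually assumes coercivity [2] or studies the problem at infinity. For copositive complementarity problems (CPs), the second approach was taken by Gowda and Pang [3]. Gowda and Sossa [4] developed it, by means of degree theory, for the *weakly homogeneous VI* (WHVI).

For polynomial mappings on sets containing the origin, Hieu [6, Theorem 4.1] removed an interiority assumption from the copositivity theorem of [4]. Ma, Zheng, and Huang [8, Theorem 3.1] went further: they treated weakly homogeneous mappings, used the $q$-copositivity of [7], and relaxed the requirement that the origin be feasible. Generalized VIs with weakly homogeneous data were later studied in [1, 11].

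The proofs in [6, 8] are the simplest earlier ones known to us, and they share a plan. The VI is solved on an increasing sequence of compact sets. The approximate solutions are shown to be bounded by a normalization argument, with moving test points built from recession directions. A limit gives a solution, and a second normalization argument bounds the solution set.

In this note, we prove the theorem of [8] by changing the mapping. At any solution, the value of the mapping lies in the dual of the recession cone. A perturbation that is shorter than the distance to this dual cone, and vanishes with that distance, therefore neither creates nor destroys solutions. Under the hypotheses of [8], such a perturbation pointing outward already makes the problem coercive.

Section 2 collects notation and standard facts. The proof is given in section 3. Section 4 relates it to the usual coercivity condition, section 5 applies it to mappings with a copositive leading term, and section 6 concludes.

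## 2. Preliminaries

Let $\mathbb H$ be a finite dimensional real Hilbert space. For $S\subseteq\mathbb H$, write $S^*:=\{w:\langle w,u\rangle\ge0\ \text{for all } u\in S\}$. If $w\in\operatorname{int}(S^*)$ and $u\in S$, then $w-\varepsilon u\in S^*$ for small $\varepsilon>0$. Hence

$$
w\in\operatorname{int}(S^*),\quad 0\ne u\in S\quad\Longrightarrow\quad\langle w,u\rangle>0. \tag{2.1}
$$

The distance $\operatorname{dist}(\cdot,D)$ to a closed convex cone $D$ is continuous, is positively homogeneous of degree one, and vanishes exactly on $D$.

Let $K\subseteq\mathbb H$ be nonempty, closed, and convex. Its recession cone $K^\infty:=\{v:K+v\subseteq K\}$ is a closed convex cone, and it contains every limit of the form $\lim x^k/r_k$ with $x^k\in K$ and $r_k\to\infty$ [10, Theorems 8.1 and 8.2].

For a continuous $f:K\to\mathbb H$ and $p\in\mathbb H$, the problem $\mathrm{VI}(f,K,p)$ asks for $x\in K$ with

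$$
\langle f(x)+p,\,y-x\rangle\ge0\qquad\forall y\in K.
$$

Its solution set $\mathrm{SOL}(f,K,p)$ is closed by continuity. If $K$ is a cone, the problem is equivalent to the CP

$$
x\in K,\qquad f(x)+p\in K^*,\qquad\langle f(x)+p,x\rangle=0.
$$

Let $C\supseteq K$ be a closed convex cone. Following [4], we call $f:C\to\mathbb H$ *weakly homogeneous of degree* $\gamma>0$ if $f=f^\infty+g$, where both terms are continuous, $f^\infty(\lambda x)=\lambda^\gamma f^\infty(x)$ for $\lambda>0$, and $g(x)=o(\|x\|^\gamma)$ as $\|x\|\to\infty$ in $C$. If $x^k\in K$, $r_k\to\infty$, and $x^k/r_k\to u\neq0$, then

$$
u\in K^\infty\quad\text{and}\quad
\frac{f(x^k)+p}{r_k^\gamma}=f^\infty\!\left(\frac{x^k}{r_k}\right)+\frac{g(x^k)+p}{r_k^\gamma}\longrightarrow f^\infty(u). \tag{2.2}
$$

Given $q\in\mathbb H$, the mapping $f$ is *$q$-copositive* on $K$ if $\langle f(x)-q,x\rangle\ge0$ for all $x\in K$ [7].

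The Hartman–Stampacchia theorem [5] states that a VI with a continuous mapping on a nonempty compact convex subset of $\mathbb H$ has a solution. We use it through the classical coercivity criterion below, whose standard proof is included for completeness.

**Lemma 2.1** (see [2, Proposition 2.2.3]). *Let $G:K\to\mathbb H$ be continuous and $\hat x\in K$. If*

$$
L:=\{x\in K:\langle G(x),x-\hat x\rangle\le0\}
$$

*is bounded, then $\mathrm{SOL}(G,K,0)$ is nonempty and compact.*

*Proof.* Take a closed ball $B$ with $L\subseteq\operatorname{int}(B)$. Since $\hat x\in L\subseteq K\cap B$, the problem $\mathrm{VI}(G,K\cap B,0)$ has a solution $x$, and testing with $\hat x$ gives $x\in L$. For any $y\in K$, we therefore have $x+t(y-x)\in K\cap B$ for small $t>0$, so $\langle G(x),y-x\rangle\ge0$. Thus $\mathrm{SOL}(G,K,0)$ is nonempty. It is compact because it is closed and contained in $L$. ∎

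## 3. Main result

We now state the theorem of Ma, Zheng, and Huang and give the new proof.

**Theorem 3.1** ([8, Theorem 3.1]). *Let $C\subseteq\mathbb H$ be a closed convex cone, $K\subseteq C$ a nonempty closed convex set, $f:C\to\mathbb H$ weakly homogeneous of degree $\gamma>0$, and $p,q\in\mathbb H$. Assume that*

(a) *$f$ is $q$-copositive on $K$;*

(b) *some $\hat x\in K$ satisfies $\langle f(x),\hat x\rangle\le0$ for all $x\in K$;*

(c) *$p+q\in\operatorname{int}(\mathcal S^*)$, where $\mathcal S:=\mathrm{SOL}(f^\infty,K^\infty,0)$.*

*Then $\mathrm{SOL}(f,K,p)$ is nonempty and compact.*

*Proof.* Put $F:=f+p$ and $D:=(K^\infty)^*$. Define continuous mappings on $K$ by

$$
\delta(x):=\operatorname{dist}(F(x),D),\qquad
G(x):=F(x)+\delta(x)\,\frac{x-\hat x}{1+\|x-\hat x\|}. \tag{3.1}
$$

By Lemma 2.1, it suffices to prove the following two claims.

(I) *$\mathrm{SOL}(G,K,0)=\mathrm{SOL}(f,K,p)$.* Let $x$ belong to one of these sets. Testing with $y=x+v$, $v\in K^\infty$, shows that $G(x)\in D$ or $F(x)\in D$. In either case,

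$$
\delta(x)\le\|F(x)-G(x)\|=\delta(x)\,\frac{\|x-\hat x\|}{1+\|x-\hat x\|},
$$

which forces $\delta(x)=0$. So $G(x)=F(x)$, and $x$ belongs to both sets.

(II) *The set $L=\{x\in K:\langle G(x),x-\hat x\rangle\le0\}$ is bounded.* Otherwise, choose $x^k\in L$ such that $1\le r_k:=\|x^k-\hat x\|\to\infty$ and $u^k:=(x^k-\hat x)/r_k$ converges to a unit vector $u$. Then

$$
\langle p+q,u^k\rangle+\frac{\langle q,\hat x\rangle}{r_k}
\;\le\;\langle F(x^k),u^k\rangle
\;\le\;-\frac{\delta(x^k)}2\;\le\;0. \tag{3.2}
$$

The first inequality holds because (a) and (b) give $\langle f(x^k),x^k-\hat x\rangle\ge\langle q,x^k\rangle$. The second follows from $\langle G(x^k),u^k\rangle\le0$ and $r_k/(1+r_k)\ge1/2$.

The left side of (3.2) converges to $\langle p+q,u\rangle$. Hence $\langle p+q,u\rangle\le0$, and the two middle terms are bounded. Dividing them by $r_k^\gamma$ and using (2.2), we get

$$
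u\in K^\infty,\qquad\langle f^\infty(u),u\rangle=0,\qquad\operatorname{dist}(f^\infty(u),D)=0.
$$

Thus $0\ne u\in\mathcal S$. Now (c) and (2.1) give $\langle p+q,u\rangle>0$, a contradiction. ∎

*Remark 3.2.* (i) Compared with the proofs in [6, 8], this one dispenses with the sequence of truncated problems, the moving test points, the limit of approximate solutions, and the second normalization argument. In particular, it avoids part (III) of the proof in [8], which requires the ratio of the norms of consecutive approximate solutions to tend to one. Here, the complementarity relations for $u$ and the contradiction with (c) are all read off from (3.2).

(ii) Several ingredients are borrowed. Lemma 2.1 is classical, normalizing an unbounded sequence is standard [4, 6, 8], and (a) and (b) are combined as in [8, (3.3)]. The added term in (3.1) resembles a Tikhonov term, with a distance as its coefficient, as in exact penalization. A distance to the dual cone also appears in an existence condition of Németh for CPs [9, Theorem 6.5]. The contribution of this note is the solution-preserving reduction (3.1), which we have not seen elsewhere. We have not examined the proofs for generalized VIs in [1, 11].

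The definition of weak homogeneity in [8] formally allows $\gamma=0$, but the leading term and the limit formula used in the proof there are introduced for $\gamma>0$. Making this assumption explicit loses nothing, because the statement is false in degree zero.

*Example 3.1.* Let $C=K=\mathbb R_+$, $f(x)=1-\frac1{1+x}$, and $p=-2$. Then $f(0)=0$, and $f$ has degree zero with homogeneous part $1$. Conditions (a) and (b) hold with $q=\hat x=0$, and (c) holds since $\mathcal S=\{0\}$. However, $f(x)+p<0$ on $K$, so $\mathrm{VI}(f,K,p)$ has no solution.

## 4. Relation to the coercivity condition

In [8, Definition 4.1], a continuous mapping $\varphi$ is called coercive on $K$ if there are $x_0\in K$, $c>0$, and $\zeta\ge0$ with $\langle\varphi(x),x-x_0\rangle\ge c\|x\|^\zeta$ for all $x\in K$ of large norm. It is shown there that (a)–(c) do not make $f+p$ coercive. They do, however, make the equivalent mapping $G$ coercive in this sense.

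**Proposition 4.1.** *Under the hypotheses of Theorem 3.1, the mapping $G$ in (3.1) is coercive on $K$ with $x_0=\hat x$ and $\zeta=1$.*

*Proof.* Suppose not. Since $\|x-\hat x\|/\|x\|\to1$ as $\|x\|\to\infty$, there are $x^k\in K$ with $r_k:=\|x^k-\hat x\|\ge k$ and $\langle G(x^k),u^k\rangle\le1/k$, where $u^k:=(x^k-\hat x)/r_k$. As in (3.2),

$$
\langle p+q,u^k\rangle+\frac{\langle q,\hat x\rangle}{r_k}
\le\langle F(x^k),u^k\rangle\le\frac1k-\frac{\delta(x^k)}2\le\frac1k.
$$

So $\langle F(x^k),u^k\rangle$ and $\delta(x^k)$ are bounded, and any cluster point $u$ of $\{u^k\}$ satisfies $\langle p+q,u\rangle\le0$. Division by $r_k^\gamma$ again gives $0\ne u\in\mathcal S$, contrary to (c). ∎

*Example 4.1.* The noncoercive problem in [8, Example 4.1] has $K=\{x\in\mathbb R^3:x_3=\pi\}$, $\hat x=(0,0,\pi)^\top$, and $F(x)=(x_2,-x_1,0)^\top$ on $K$. Here $D$ is the $x_3$-axis, so $\delta(x)=r:=\|x-\hat x\|$. For every $x\in K$,

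$$
\langle F(x),x-\hat x\rangle=0,\qquad\text{whereas}\qquad
\langle G(x),x-\hat x\rangle=\frac{r^3}{1+r}.
$$

## 5. A related result for copositive leading terms

Claim (I) uses none of the conditions (a)–(c), so the reduction applies under other hypotheses as well. The next result is of the kind obtained by degree theory in [4], and we include it only for its proof. For cones, it gives [8, Theorem 6.3(b)] without the assumption $\operatorname{int}(K^*)\ne\emptyset$.

**Proposition 5.1.** *Let $K$ be a nonempty closed convex subset of a closed convex cone $C\subseteq\mathbb H$, and let $f:C\to\mathbb H$ be weakly homogeneous of degree $\gamma>0$. Suppose that $\langle f^\infty(v),v\rangle\ge0$ for all $v\in K^\infty$ and that $\mathrm{SOL}(f^\infty,K^\infty,0)=\{0\}$. Then $\mathrm{SOL}(f,K,p)$ is nonempty and compact for every $p\in\mathbb H$.*

*Proof.* Define $G$ by (3.1) with any $\hat x\in K$. By claim (I) and Lemma 2.1, it suffices to show that $L$ is bounded. If it is not, choose $x^k$ and $u$ as in claim (II). The last two inequalities of (3.2) still hold. Dividing them by $r_k^\gamma$ and using (2.2) and the copositivity of $f^\infty$, we get

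$$
0\le\langle f^\infty(u),u\rangle\le-\tfrac12\operatorname{dist}(f^\infty(u),D)\le0.
$$

So the unit vector $u$ lies in $\mathrm{SOL}(f^\infty,K^\infty,0)$, a contradiction. ∎

## 6. Conclusions

Every WHVI of positive degree that satisfies the three conditions of Ma, Zheng, and Huang has the same solutions as an explicit coercive VI on the same set. Their theorem follows from this reduction and the classical coercivity criterion. Since (3.1) preserves the solutions of any VI with a continuous mapping on a closed convex set, it is natural to ask which other noncoercive existence theorems can be proved in this way.

## References

[1] X. Bai, Z.-H. Huang, and M. Zheng, *Unique Solvability of Weakly Homogeneous Generalized Variational Inequalities*, preprint, arXiv:2006.14771, 2020.

[2] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, vol. I, Springer, New York, 2003.

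[3] M. S. Gowda and J.-S. Pang, *Some existence results for multivalued complementarity problems*, Math. Oper. Res., 17 (1992), pp. 657–669.

[4] M. S. Gowda and D. Sossa, *Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones*, Math. Program., 177 (2019), pp. 149–171.

[5] P. Hartman and G. Stampacchia, *On some non-linear elliptic differential-functional equations*, Acta Math., 115 (1966), pp. 271–310.

[6] V. T. Hieu, *Solution Maps of Polynomial Variational Inequalities*, preprint, arXiv:1807.00321, 2018.

[7] Z.-H. Huang, *Generalization of an existence theorem for variational inequalities*, J. Optim. Theory Appl., 118 (2003), pp. 567–585.

[8] X.-X. Ma, M.-M. Zheng, and Z.-H. Huang, *A note on the nonemptiness and compactness of solution sets of weakly homogeneous variational inequalities*, SIAM J. Optim., 30 (2020), pp. 132–148.

[9] S. Z. Németh, *Characterizations of Subdual Cones via Scalar Monotonicity and Applications to Complementarity Problems*, preprint, arXiv:2608.21005, 2026.

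[10] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[11] M.-M. Zheng, Z.-H. Huang, and X.-L. Bai, *Nonemptiness and compactness of solution sets to weakly homogeneous generalized variational inequalities*, J. Optim. Theory Appl., 189 (2021), pp. 919–937.
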